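# Learning the Structure of Permutation Groups in Less Than Cubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Azhar and Reif learn a group $G\le S_n$ from $O(n\log n)$ uniform examples, and decide membership, inclusion, and equality, in time $O(n^3\log n)$. We give a randomized algorithm that uses $O(n)$ examples and time
$$O\!\left(n^3(\log\log n)^4/\log^3 n\right)$$
for every $G$. Uniformity is not needed: the same time bound holds for an arbitrary list of $O(n)$ generators. It therefore also improves the $O(n^3\log^3 n)$ membership algorithm of Babai, Cooperman, Finkelstein, Luks, and Seress. To our knowledge it is the first $o(n^3)$ bound for either problem.

For groups whose orbits have at most $d$ points, we lower the exponent. The time is $O(n^{3-c/d})$, where $c>0$ is absolute and $2\le d\le c\log n/\log\log n$.

## 1. INTRODUCTION

### 1.1. Motivation

Most computations with a permutation group begin by turning a list of its elements into a membership test. Sims' method [1] does this in polynomial time [2], and it can be implemented in time $O(n^5)$ [3]. Babai, Luks, and Seress [4] gained nearly a factor of $n$ by using the normal structure of the group. The Monte Carlo algorithm of Babai, Cooperman, Finkelstein, Luks, and Seress [5] takes time $O(n^3\log^3 n)$.

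When uniformly random elements are supplied, Azhar and Reif [6, Theorems 4.3.1 and 4.4.1] obtain $O(n^3\log n)$. Cooperman [7] proposed a way of producing nearly uniform elements from generators in time $O(n^3\log^2 n)$, and applied it to membership. Dixon [8] justified this method of generation.

Much faster algorithms exist for groups with a small base [9], and for groups with few orbits, all primitive [10]. Neither class contains the subgroups of a large direct power of a fixed group, which arise in isomorphism testing of graphs with bounded color classes [11]. If the fixed group has order two, membership is a linear system and fast matrix multiplication applies. We show how to apply it to noncommutative groups.

### 1.2. Learnability

The learner receives independent examples from an unknown $G\le S_n$ and must produce a membership test. With uniform examples, we require the test to recognize $G$ exactly. With an arbitrary distribution on $G$, we follow Valiant [12]: the test must accept only elements of $G$, and the elements it rejects must have total probability at most $\eta$.

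In both cases the natural hypothesis is the subgroup generated by the examples. This is the closure algorithm of learning theory (see [13]). Bounding the number of examples is easy, and our concern is the time needed to build the test.

### 1.3. Overview of Results and Organization

Given $k$ generators of $G\le S_n$, we compute $|G|$ and a membership test with query time $O(n^2)$. The error probability is at most $n^{-\alpha}$ for any fixed $\alpha$. Apart from a term $O(kn\log n)$, the construction takes time

- $O(n^{3-c/d})$ if all orbits have size at most $d\le c\log n/\log\log n$ (Theorem 7.1.1);
- $O(n^3(\log\log n)^4/\log^3 n)$ for all groups (Theorem 7.1.2).

For unrestricted groups the gain is polylogarithmic; we do not obtain an exponent below $3$. An explicit Sims' table can occupy $\Theta(n^3)$ words, so we use a different subgroup tower and compute coset representatives on demand. The analysis depends on the classification of finite simple groups.

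Section 2 defines the tower and lists the results we quote. Section 3 computes generators of kernels. Section 4 descends to a subgroup with orbits of polylogarithmic size. Section 5 reduces that case to the evaluation of many long products, which Section 6 carries out. Section 7 proves the main theorems.

Several ideas are borrowed. Structure forests, with separate treatment of alternating groups, are used in [4]. Random subproducts and reduction of generators come from [5]. Abelian and semisimple layers, with simple factors separated by commutators, appear in Luks [14]. Our table lookup is the Four Russians method [15], and we evaluate polynomials by rectangular matrix multiplication as Williams does [16].

The main new step is Lemma 6.2.1. It moves a batch of generators into a $p$-subgroup, where their products are polynomials of low degree in the exponents. Lemmas 4.2.2 and 5.1.1 keep the nonabelian layers below cubic cost by finding elements of small support.

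## 2. GROUPS AND TOWERS OF SUBGROUPS

### 2.1. Fundamentals

Permutations act on the right, and logarithms are binary. We write $N^\Delta$ for the group induced by $N$ on an invariant set or partition $\Delta$. The product of the orders of the abelian composition factors of $N$ is denoted by $\mu(N)$. A *random subproduct* of $g_1,\dots,g_k$ is $g_1^{e_1}\cdots g_k^{e_k}$, with independent uniform bits $e_i$.

Our machine is a RAM with words of $O(\log n)$ bits, arithmetic and bitwise instructions, and uniform random integers. A product, inverse, or power of permutations costs $O(n)$. The notation $\tilde O$ hides powers of $\log n$, and $n$ is assumed large.

All randomized constructions succeed *with high probability*, meaning that they fail with probability at most $n^{-\alpha}$ for a prescribed constant $\alpha$. The choice of $\alpha$ affects only constant factors, so we may combine polynomially many such constructions. A procedure that exceeds its time bound is stopped.

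We use the following published results.

**(F1)** Every subgroup chain in $S_m$ has length less than $2m$ [17].

**(F2)** A $6$-transitive group of degree $m$ contains $A_m$ [18]. A primitive group of degree $m$ not containing $A_m$ has order less than $50m^{\sqrt m}$ [19]. Every primitive group $P$ of degree $m$ satisfies $\mu(P)\le m^4$ [20].

**(F3)** The following can be computed in polynomial time for permutation groups: orders, membership, pointwise stabilizers, commutators of normal subgroups, uniform random elements, and kernels, images, and preimages under homomorphisms [2,21]. So can an epimorphism from a nontrivial group onto a simple permutation group [22].

**(F4)** Given $O(n)$ generators of $N\le S_n$ and $O(n)$ elements of $N$, generators of the normal closure of these elements can be found with high probability in time $\tilde O(n^2)$ [5].

**(F5)** Let $x_1,\dots,x_k$ generate a finite group $Q$. Let $W_i$ be the distribution of a random subproduct of $x_i^{-1},\dots,x_1^{-1},x_1,\dots,x_i$, where for $i>k$ the element $x_i$ is drawn from $W_{i-1}$. There is an absolute $C$ such that, for $i\ge k+C\log|Q|$, the distribution $W_i$ is *nearly uniform* with probability at least $1/2$ [8]. Here nearly uniform means that every element has probability between $3/(4|Q|)$ and $5/(4|Q|)$.

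**(F6)** If a map $f$ between finite groups satisfies $f(u)f(v)=f(uv)$ for at least $9/10$ of all pairs, then $f$ agrees with a homomorphism on at least $9/10$ of its domain [23].

**(F7)** Let $p\le n$ be prime. Over $\mathbb F_p$, products, inverses, and maximal nonsingular submatrices of $O(n)\times O(n)$ matrices can be computed in time $O(n^{2.81})$ [24]. An $n\times n^{0.1}$ matrix can be multiplied by an $n^{0.1}\times n$ matrix in time $\tilde O(n^2)$ ([25]; see [16, Lemma 2.3] for finite fields).

We also use a standard fact: epimorphisms of a group onto nonabelian simple groups, with distinct kernels, combine to give an epimorphism onto the direct product.

### 2.2. The Tower

**DEFINITION 2.2.1. STEP.** *Let $K\trianglelefteq N\le S_n$. A step from $N$ to $K$ consists of $O(n)$ generators of $K$, the index $|N:K|$, and a reducer. The reducer is a deterministic procedure which, given $x\in S_n$, either rejects or returns some $y\in N$. If $x\in N$, it must return a $y$ with $xy^{-1}\in K$.*

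Our reducers return products of stored elements of $N$ and their inverses. They reject if they meet an undefined operation or run out of time. It therefore suffices to describe them for $x\in N$.

**LEMMA 2.2.1.** *A tower of steps from $G$ to the identity group gives $|G|$ and a membership test for $G$.*

PROOF. The order is the product of the indices. To test $x$, run the reducers in turn, replacing $x$ by $xy^{-1}$ each time, and accept if the identity remains. Members of $G$ are accepted by the definition of a reducer. An accepted element is a product of elements of $G$. ∎

### 2.3. An Illustrative Example

Write the dihedral group of order $8$ as $\mathbb F_2^3$, with
$$(x,y,z)(x',y',z')=(x+x',\,y+y',\,z+z'+xy').$$
Consider a subgroup of a direct power of this group. Linear algebra finds the vectors $a\in\{0,1\}^r$ for which $g_1^{a_1}\cdots g_r^{a_r}$ has all its $x$ and $y$ coordinates zero. To continue down the tower we need its $z$ coordinates, which have the form
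$$\sum_i a_iz_i+\sum_{i<j}a_ia_jx_iy_j .$$

Direct evaluation for $n$ vectors, $n$ generators, and $n$ coordinates costs $n^3$. A batch of $b$ generators, however, involves only $O(b^2)$ monomials in $a$. If $b$ is a small power of $n$, one rectangular matrix product handles the batch in time $\tilde O(n^2)$. The total becomes $\tilde O(n^3/b)$.

## 3. RANDOMIZED ALGORITHMS FOR GENERATORS AND KERNELS

### 3.1. Finding Few Generators

Call a random element of $N$ *escaping* if, for each proper subgroup, it lies outside that subgroup with probability at least $1/4$. Nearly uniform elements are escaping. So are random subproducts of generators, as one sees by considering the last generator outside the subgroup.

The next two lemmas are versions of known results [5,6,21]. We include proofs for the bounds we need.

**LEMMA 3.1.1.** *Let $N\le S_n$, and let all samples be independent.*

1. *If $N$ acts on $X$, then with high probability $O(\log|X|+\log n)$ escaping elements generate a subgroup with the same orbits on $X$.*
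2. *If $\Delta$ is an invariant set, then with high probability $O(|\Delta|+\log n)$ escaping elements generate $N^\Delta$.*
3. *For any distribution on $N$, with probability at least $1-\delta$, the subgroup generated by $O((n+\log(1/\delta))/\eta)$ samples has mass at least $1-\eta$.*

PROOF. For (1), call an orbit of the current subgroup unfinished if it is not an $N$-orbit. Its setwise stabilizer is proper, so the next sample merges it with another orbit with probability at least $1/4$. The expected number of unfinished orbits is therefore multiplied by at most $7/8$ per sample.

In (2) and (3), until the goal is reached, each sample enlarges the current subgroup with probability at least $1/4$ or $\eta$, respectively. Apply (F1) and the Chernoff bound. ∎

**LEMMA 3.1.2.** *A list of $k$ permutations can be replaced by $O(n)$ generators of the same group in time $O(kn\log n+n^2)$.*

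PROOF. Put $t=\lceil n/\log n\rceil$. Form $O(n)$ subproducts, selecting each entry independently with probability $1/t$. With high probability there are $O(k\log n)$ selections in all, which gives the time bound.

Suppose the subgroup $H$ generated so far misses at least $t$ entries. Split the list so that its final part contains exactly $t$ of them, and condition on the product $u$ selected from the initial part. If $u\notin H$, the new subproduct is outside $H$ when none of these $t$ entries is selected. If $u\in H$, it is outside $H$ when exactly one is selected. Each event has probability at least $1/4$. By (F1), fewer than $t$ entries are missed after $O(n)$ trials.

Fix this set of missed entries. In each further trial, a given one is the only selected member of the set with probability at least $1/(4t)$. It then belongs to the generated subgroup. Another $O(t\log n)=O(n)$ trials recover all of them. ∎

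From now on, every input group has $O(n)$ generators. We apply Lemma 3.1.2 after each construction, so the implied constant does not grow along the tower.

### 3.2. Generating a Kernel

**LEMMA 3.2.1.** *Let $\phi:N\to Q$ be an epimorphism, and let $\tau:Q\to N$ be a map with $\phi(\tau(u))=u$ for all $u$. Suppose that evaluating $\phi$ or $\tau$, multiplying in $Q$, and sampling uniformly from $Q$ each cost at most $T\ge n$. Then generators of $\ker\phi$ can be found in time $\tilde O(nT)$.*

PROOF. First form $O(n)$ elements $\tau(u)\tau(v)\tau(uv)^{-1}$, with $u,v$ uniform. Then, for each generator $g$, form $O(\log n)$ elements
$$\tau(u)\,g\,\tau(u\phi(g))^{-1},$$
with $u$ uniform. Compute the normal closure $R$ of both collections by Lemma 3.1.2 and (F4). Clearly $R\le\ker\phi$.

Let $R_0$ be the normal closure of the first collection. By Lemma 3.1.1(3), the map $\tau$ modulo $R_0$ satisfies the hypothesis of (F6). It thus agrees with a homomorphism $\psi:Q\to N/R_0$ on $9/10$ of $Q$.

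For a fixed generator $g$, agreement holds at both $u$ and $u\phi(g)$ with probability at least $4/5$. One such $u$ forces $g\equiv\psi(\phi(g))$ modulo $R$. With high probability this holds for every generator. Then $N\to N/R$ factors through $\phi$, so $\ker\phi\le R$. ∎

### 3.3. Small Quotients

**LEMMA 3.3.1.** *Let $\phi$ be an action of $N$ on $O(n)$ points, computable in time $O(n)$. Suppose $\log|\phi(N)|\le\lambda$, where $1\le\lambda\le n$ is known. A step from $N$ to $\ker\phi$ can be built in time $\tilde O(\lambda n^2)$, with reducer time $O(\lambda n)$.*

PROOF. Put $Q=\phi(N)$. The procedure in (F5) only multiplies and inverts, so we can run it for $Q$ on preimages in $N$. This costs $O(\lambda n^2)$. Run $O(\log n)$ independent copies, and obtain each sample by multiplying one output from every copy. If any copy is nearly uniform on $Q$, so is the product. Each sample costs $\tilde O(n^2)$.

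Now build a point stabilizing tower of $Q$ from random elements, as in [6], retaining preimages in $N$. Suppose transversals down to the stabilizer $Q_i$ are known. Sifting through them is a map $Q\to Q_i$ with fibers of equal size, so it preserves near uniformity. By Lemma 3.1.1(1), $O(\log n)$ fresh sifted samples have the same orbits as $Q_i$.

If they fix every point, stop. Otherwise choose a moved point and compute the next transversal by breadth-first search. There are at most $\lambda$ nontrivial levels, each costing $\tilde O(n^2)$.

The transversals give $|Q|$, uniform sampling from $Q$, and a section $\tau$ computable in time $O(\lambda n)$. Use $x\mapsto\tau(\phi(x))$ as the reducer, and apply Lemma 3.2.1. ∎

## 4. REDUCTION TO SHORT ORBITS

### 4.1. The Structure Forest

**DEFINITION 4.1.1. STRUCTURE FOREST.** *A structure forest of $N$ is an $N$-invariant forest of sets whose roots are the orbits and whose leaves are the single points. Each internal node is partitioned by at least two children, on which its stabilizer acts primitively.*

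A structure forest can be found in time $\tilde O(n^2)$. Indeed, $O(\log n)$ random subproducts have the same orbits on ordered pairs as $N$, and hence the same invariant partitions. Apply Atkinson's algorithm [26] to them to find minimal blocks, and repeat on the set of blocks.

Call a node *$d$-large* if it has more than $d$ points. Siblings have equal size, so either all or none of the children of a large node are large. The minimal large nodes are disjoint. Hence there are at most $2n/d$ large nodes.

**LEMMA 4.1.1.** *Let $d\ge3$, and let $\Pi$ be the partition into maximal nodes of size at most $d$. Then $\log\mu(N^\Pi)=O(n\log d/d)$.*

PROOF. List the $d$-large nodes as $v_1,v_2,\dots$, with parents before children, and let $v_i$ have $m_i$ children. Let $H_i$ be the subgroup fixing every child of $v_1,\dots,v_i$. These groups form a subnormal series from $N$ to the kernel on $\Pi$.

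The group $H_{i-1}$ is subnormal in the stabilizer of $v_i$. So $H_{i-1}/H_i$ is isomorphic to a subnormal subgroup of a primitive group of degree $m_i$. By (F2),
$$\log\mu(N^\Pi)\le4\sum_i\log m_i .$$
For a minimal large node, $\log m_i\le\log|v_i|\le|v_i|\log d/d$. Over the remaining large nodes, $\sum m_i\le2n/d$. ∎

### 4.2. Large Alternating Actions

In this subsection, $q$ and $w$ are bounded by fixed powers of $\log n$, and $w\ge\log n$. The first lemma uses the technique of [5].

**LEMMA 4.2.1.** *Let $N$ permute $m\ge q$ blocks that partition an invariant set $\Delta$. In time $\tilde O(n|\Delta|)$ we can decide whether this action is $q$-transitive. If it is, we can afterwards find, in time $\tilde O(|\Delta|)$, an element of $N^\Delta$ taking any given $q$-tuple of distinct blocks to any other.*

PROOF. Work on $\Delta$. Let $H_0$ be generated by $O(q\log n)$ random subproducts. Given $H_i$, which fixes the first $i$ blocks, check that it is transitive on the rest. Compute a transversal for the next block and the $\tilde O(m)$ Schreier generators of its stabilizer. Let $H_{i+1}$ be generated by $O(q\log n)$ random subproducts of these.

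If $N$ is $q$-transitive, Lemma 3.1.1(1), applied to tuples, shows that each $H_i$ is $(q-i)$-transitive on the remaining blocks. Conversely, if all $q$ checks succeed, products of transversal elements take the first $q$ blocks to any prescribed tuple. ∎

**LEMMA 4.2.2.** *Let $v_1,v_2,\dots$ be disjoint $N$-invariant sets. Suppose each is partitioned into more than $w^2$ blocks of size at most $w$, on which $N$ induces the alternating group. Suppose that the group induced on the remaining points embeds in a direct power of $S_w\wr S_{w^2}$. Let $K$ be the kernel on all these blocks. A step from $N$ to $K$ can be built in time $\tilde O(n^2)$, with reducer time $O(n)$.*

PROOF. Call $v_i$ and $v_j$ *linked* if their block actions have the same kernel. If they are not linked, $N$ is transitive on pairs consisting of one block from each. If they are linked, there is an equivariant bijection between their blocks, since $\operatorname{Aut}(A_m)=S_m$ for $m>6$. Its graph is the smaller of the two orbits on such pairs. Lemma 3.1.1(1) therefore finds all links and bijections in time $\tilde O(n^2)$.

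Merge linked sets, and call a union of corresponding blocks a *slice*. Then $N/K$ is a direct product of alternating groups, one for each merged set. Fix a merged set $\Delta$, with $m$ slices.

*The subgroup $L$ of elements supported in $\Delta$ induces $A_m$ on the slices.* Let $N^*$ be the preimage of this direct factor of $N/K$. The group $N^*/L$ acts faithfully outside $\Delta$, so it embeds in a direct power of $S_w\wr S_{w^2}$. Its composition factors have order at most $(w^2)!<m!/2$. Hence $A_m$ is not a quotient of $N^*/L$. The image of $L$ in $A_m$ is thus nontrivial, and it is normal, which proves the assertion.

Choose a prime $q$ with $w<q\le2w$. The $q$-part of a permutation is its component of $q$-power order in the cyclic group it generates. It is easily computed cycle by cycle.

*Suppose $x\in N$ permutes $q$ slices cyclically, and let $F$ be their union. Let $x_F$ equal $x$ on $F$ and the identity elsewhere. Then the $q$-part of $x_F$ belongs to $N$.* To prove this, choose an element of $L$ that induces the same $q$-cycle and fixes all other slices. Let $y$ be its $q$-part. On a fixed slice, every cycle of an element of $N$ has length at most $w$. Thus $y$ lies in the subgroup $N_F$ of elements supported in $F$.

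The permutation $x_F$ normalizes $N_F$, since it conjugates $N_F$ as $x$ does. Also, $xy^{-1}$ fixes every slice in $F$, so $x_Fy^{-1}$ has order prime to $q$. Therefore $x_F$ has order prime to $q$ in $\langle x_F\rangle N_F/N_F$. Its $q$-part lies in $N_F$, as asserted.

Using Lemma 4.2.1, construct in this way $y_1,y_2\in N$, each supported on $q$ slices and cycling them, with exactly one slice $B$ in common. Their commutator is supported on $B\cup B^{y_1}\cup B^{y_2}$ and cycles these three slices. Conjugating it, again by Lemma 4.2.1, gives elements $t_3,\dots,t_m\in N$ such that $t_i$ induces $(1\,2\,i)$ and is supported on those three slices. Over all merged sets, this costs $\tilde O(n^2)$.

Every even permutation can be written, in time $O(m)$, as a product of $O(m)$ cycles $(1\,2\,i)^{\pm1}$. Multiplying a stored permutation on the left by $t_i^{\pm1}$ changes only $3|\Delta|/m$ entries. We thus obtain a section $N/K\to N$ computable in time $O(n)$. It supplies the reducer, and Lemma 3.2.1 supplies generators of $K$. ∎

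### 4.3. The Top of the Tower

Let $w=\lceil\log^C n\rceil$, for a constant $C\ge2$ chosen below.

**ALGORITHM 4.3.1. SHORTENING THE ORBITS.**

INPUT: generators of $G\le S_n$.

OUTPUT: a tower from $G$ to a subgroup with orbits of size at most $w^3$.

BEGIN

1. Compute a structure forest of $G$.
2. By Lemma 3.3.1, step to the kernel $N_1$ of the action on the $w$-large nodes.
3. Call a minimal large node *wide* if it has more than $w^2$ children. Call a wide node *giant* if $N_1$ is $6$-transitive on its children. Identify the giants by Lemma 4.2.1.
4. By Lemma 3.3.1, step to the subgroup $N_2$ of $N_1$ that acts evenly on the children of each giant and fixes the children of every other wide node.
5. By Lemma 4.2.2, step to the kernel $N_3$ of $N_2$ on the children of the giants.

END

**THEOREM 4.3.1.** *For a suitable absolute $C$, Algorithm 4.3.1 is correct and takes time $O(n^3/\log^3 n)$. Its reducers take total time $O(n^2)$.*

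PROOF. There are at most $2n/w$ large nodes, so $\log|G:N_1|=O(n\log n/w)$.

At a wide node with $m$ children, $N_1$ induces a normal subgroup of a primitive group. If the node is not giant, this subgroup is trivial or has order less than $50m^{\sqrt m}$, by (F2). The logarithm of its order is then $O(m\log n/w)$. Each giant contributes only a sign, which we represent on two points. Hence $\log|N_1:N_2|=O(n\log n/w)$.

Lines 2 and 4 therefore cost $\tilde O(n^3/w)$. The power of $\log n$ hidden here comes from Lemma 3.3.1 and does not depend on $C$. Choose $C$ to make this cost $O(n^3/\log^3 n)$.

Since $N_2\trianglelefteq N_1$, it induces the alternating or the trivial group on the children of each giant. Apply Lemma 4.2.2 to the giants of the first kind. Every other point lies in an $N_2$-invariant node that has at most $w$ points, or has at most $w^2$ children of size at most $w$. The hypothesis of the lemma follows, and so does the bound on the orbits of $N_3$. Lines 1, 3, and 5 cost $\tilde O(n^2)$. ∎

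## 5. ALGORITHMS FOR GROUPS WITH SHORT ORBITS

In Sections 5 and 6, the points are partitioned into $N$-invariant *cells* of size at most $s$, where $s$ is bounded by a fixed power of $\log n$.

### 5.1. Nonabelian Layers

**LEMMA 5.1.1.** *There is an absolute $\varepsilon\in(0,1/40]$ with the following property. Suppose we are given at most $n$ epimorphisms $\pi_j:N\to T_j$ onto nonabelian simple permutation groups of degree $s^{O(1)}$, each specified on the group induced on a cell $\Delta_j$. Two steps from $N$ to $\bigcap_j\ker\pi_j$ can be built in time $\tilde O(n^{3-\varepsilon})$, with reducer time $\tilde O(n^{2-\varepsilon})$.*

PROOF. Put $\ell=n^\varepsilon$. We will compute in $N^\Delta$ for polynomially many sets $\Delta$ of size $O(\ell)$, all determined by $N$ and the $\pi_j$. By Lemma 3.1.1(2), one collection of $O(\ell)$ random subproducts generates all these groups. After forming it in time $O(\ell n^2)$, each use of (F3) costs $\ell^{O(1)}$.

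Compare kernels in the groups $N^{\Delta_i\cup\Delta_j}$, and discard repetitions. The remaining maps combine to give an epimorphism onto $\prod_jT_j$.

Say that a cell $\Delta$ *carries* $j$ if $\pi_j$ kills its pointwise stabilizer. Otherwise that stabilizer, being normal, maps onto $T_j$. We can decide which case holds in $N^{\Delta\cup\Delta_j}$. The product of the $T_j$ carried by $\Delta$ is a quotient of $N^\Delta$, so $\Delta$ carries at most $\log s!\le s^2$ indices. Writing $\Omega_j$ for the union of the cells carrying $j$, we get
$$\sum_j|\Omega_j|\le ns^2 .$$
Call $j$ *light* if $|\Omega_j|\le\ell$. At most $ns^2/\ell$ indices are not light.

For a light $j$, list the following normal subgroups as $B_1,\dots,B_u$:

- the pointwise stabilizer of each cell outside $\Omega_j$;
- the kernel of each $\pi_i$ with $i\ne j$ and $\Delta_i\subseteq\Omega_j$.

Each maps onto $T_j$. Since $T_j$ is perfect, so does
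$$L_j=[\cdots[[N,B_1],B_2],\dots,B_u].$$
Moreover $L_j$ lies in every listed subgroup. It is therefore supported in $\Omega_j$ and is killed by every $\pi_i$ with $i\ne j$.

To compute $L_j$, we need only its restriction to $\Omega_j$. Restriction commutes with taking commutators, and each $B_i^{\Omega_j}$ can be computed on $\Omega_j$ together with at most one further cell. Reduce the generators by (F3) after each commutator. Since $u\le2n$, all the $L_j$ are found in time $n^2\ell^{O(1)}$.

Lifting each coordinate into its $L_j$ gives a section for the product of the light $T_j$. It is computable in time $n\ell^{O(1)}$, because each lift moves at most $\ell$ points. Lemma 3.2.1 gives the step to the common kernel of the light maps in time $\tilde O(n^2\ell^{O(1)})$. Fix $\varepsilon\le1/40$ so small that all the factors $\ell^{O(1)}$ above are $O(\sqrt n)$.

The remaining maps give an action on $\tilde O(n/\ell)$ points, and the logarithm of the order of its image is $\tilde O(n/\ell)$. Lemma 3.3.1 provides the second step. ∎

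### 5.2. Abelian Layers

**DEFINITION 5.2.1. LIFTING PROBLEM.** *Let $\phi:N\to\mathbb F_p^n$ be a homomorphism, with $p\le s$ prime. We are given $g_1,\dots,g_r\in N$ with linearly independent images, and $O(n)$ vectors $a\in\{0,\dots,p-1\}^r$. For each vector, we must find an element of $\langle g_1,\dots,g_r\rangle$ with image $\sum_i a_i\phi(g_i)$.*

Any element with this image is acceptable. Section 6.2 exploits this freedom.

**LEMMA 5.2.1.** *Suppose $\phi$ can be evaluated in time $\tilde O(n)$, and $|\phi(N)|=p^r$. A step from $N$ to $\ker\phi$ can be built in time $O(n^{2.81})$ plus the time for one lifting problem with parameters $p,r$. Its reducer takes time $O(rn)+\tilde O(n)$.*

PROOF. By (F7), select generators $g_1,\dots,g_r$ whose images form a basis of $\phi(N)$, and express the images of all generators in this basis. Solve the lifting problem to obtain, for each generator $x$, an element $y_x\in\langle g_1,\dots,g_r\rangle$ with $\phi(y_x)=\phi(x)$.

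Let $K$ be generated by $[N,N]$, the $g_i^p$, and the $xy_x^{-1}$. Then $K\le\ker\phi$. The group $N/K$ is abelian and is generated by $r$ elements of order dividing $p$. Thus $K=\ker\phi$.

Generators of $[N,N]$ can be obtained by two uses of (F4). First compute generators $(g,h)$ of the normal closure of the diagonal in $N\times N$. Then compute the normal closure $R$ in $N$ of the elements $g^{-1}h$. These elements lie in $[N,N]$. The diagonal of $(N/R)^2$ is normal, so $N/R$ is abelian. Hence $R=[N,N]$.

The reducer finds the coordinates $a$ of $\phi(x)$ using a stored $r\times r$ inverse matrix, and returns $g_1^{a_1}\cdots g_r^{a_r}$. ∎

### 5.3. Descending Through the Layers

**ALGORITHM 5.3.1. FIXING A PARTITION.**

INPUT: $N$, its cells, and an invariant partition $\Pi$ refining the cells.

OUTPUT: a tower from $N$ to its kernel on $\Pi$.

BEGIN

While the current group acts nontrivially on $\Pi$:

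1. For each cell whose parts are moved, find an epimorphism from the group induced on those parts onto a simple group.
2. By Lemma 5.1.1, pass to the common kernel of the maps with nonabelian image.
3. For each prime $p\le s$, combine the maps with image of order $p$, restrict them to the current group, and pass to the kernel by Lemma 5.2.1.

END

**LEMMA 5.3.1.** *Algorithm 5.3.1 takes time $\tilde O(n^{3-\varepsilon})$ apart from at most $2s^2$ lifting problems. Their parameters satisfy*
$$\sum r\log p\le\log\mu(N^\Pi).$$
*Its reducers take total time $O(n^2)$.*

PROOF. Line 1 costs $\tilde O(n^2)$, by Lemma 3.1.1(2) and (F3). Each round strictly decreases every nontrivial group induced on the parts of a cell. By (F1), there are fewer than $2s$ rounds.

Every group in the tower contains the kernel on $\Pi$ and is normal in its predecessor. The quotients are therefore the factors of a subnormal series of $N^\Pi$, which gives the inequality. Finally, (F1) gives $\sum r<2n$, and this bounds the reducer time. ∎

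## 6. ALGORITHMS FOR THE LIFTING PROBLEM

### 6.1. Table Lookup

**LEMMA 6.1.1.** *The lifting problem can be solved in time*
$$O\!\left(n^2\,r\log p\,\frac{(\log\log n)^2}{\log^2 n}\right)+\tilde O(n^{2.5}).$$

PROOF. Divide the $g_i$ into consecutive batches of $\lfloor\log n/(2\log p)\rfloor$ elements. For each batch, tabulate the at most $\sqrt n$ ordered products with exponents below $p$. Every required element is now a product of $O(1+r\log p/\log n)$ table entries.

It remains to multiply quickly. Let $\sigma$ be a power of two with $2s\le\sigma<4s$. Pack the cells into $O(n/\sigma)$ bins of size $\sigma$, padding with fixed points. Store the running product in each bin as an array of images, with $\log\sigma$ bits per entry. Left multiplication by a table entry rearranges this array.

A Beneš network [27] performs any such rearrangement with a fixed layout of $O(\sigma\log\sigma)$ conditional swaps. Its settings can be found in time polynomial in $\sigma$. We store these settings with every table entry. All the tables take time $\tilde O(n^{2.5})$ to prepare.

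Place corresponding bits from $\lfloor\log n\rfloor$ different bins in one word, both for the arrays and for the settings. A constant number of bitwise instructions then performs a conditional swap of one bit in all these bins. One multiplication costs
$$O\!\left(\frac{n}{\sigma\log n}\cdot\sigma\log^2\sigma\right)=O\!\left(\frac{n(\log\log n)^2}{\log n}\right).$$
There are $O(n)$ products to form, and unpacking them costs $\tilde O(n^2)$. ∎

### 6.2. Moving Generators into a $p$-Subgroup

For the rest of Section 6, suppose the cells have size at most $d$, where
$$2\le d\le\frac{\log n}{40\log\log n}.$$
We may assume $r>0$, so $p\le d$. Put $b=\lfloor n^{1/(40d)}\rfloor$ and $D=d^d$. Then $d\cdot d!\le D\le n^{1/40}$.

**ALGORITHM 6.2.1. ADJUSTING A BATCH.**

INPUT: $g_1,\dots,g_b\in N$.

OUTPUT: elements of $\langle g_1,\dots,g_b\rangle$ that have the same respective images under $\phi$ and generate a $p$-group.

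BEGIN

For $j=1,\dots,b$, repeat the following $O(D\log n)$ times:

1. Form a word $u$ of length $\lceil4bD^2\ln(2D)\rceil$. Each letter is, independently, the identity with probability $1/2$, and otherwise a uniform choice among $g_1^{\pm1},\dots,g_j^{\pm1}$.
2. For $i\le j$, let $e_i\in\{0,\dots,p-1\}$ be the exponent sum of the letter $g_i$ in $u$, modulo $p$.
3. Replace $g_j$ by $u\,g_j^{1-e_j}\prod_{i<j}g_i^{-e_i}$.

END

**LEMMA 6.2.1.** *Algorithm 6.2.1 succeeds with high probability, in time $\tilde O(nb^2D^3)$.*

PROOF. Line 3 preserves $\phi(g_j)$, and the time bound is immediate. Suppose inductively that $g_1,\dots,g_{j-1}$ generate a $p$-group. Fix a cell, and restrict all elements to it. Write
$$Q=\langle g_1,\dots,g_{j-1}\rangle,\qquad L=\langle Q,g_j\rangle .$$
A repetition replaces $L$ by a subgroup. So once $L$ is a $p$-group, it remains one. We show that each repetition makes it a $p$-group with probability at least $1/(2D)$.

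Choose a Sylow $p$-subgroup $P$ of $L$ containing $Q$. Let $O^p(L)$ be the smallest normal subgroup of $L$ whose quotient is a $p$-group. Since $L=O^p(L)P$, some $z\in O^p(L)$ satisfies $zg_j\in P$.

Let $\hat L\le L\times\mathbb Z/p$ be generated by $(g_j,1)$ and the $(g_i,0)$ with $i<j$. The subgroup $O^p(\hat L)$ projects onto $O^p(L)$ in the first coordinate and to zero in the second. Hence $(z,0)\in\hat L$.

The pair $(u,e_j)$ is the endpoint of a lazy symmetric random walk on $\hat L$. This group has order at most $D$, hence diameter less than $D$, and each generator has probability at least $1/(4b)$. The spectral gap is at least this probability divided by the squared diameter [28], so it is at least $1/(4bD^2)$. The eigenvalues are nonnegative because the walk is lazy. By the choice of word length, every endpoint probability is within $1/(2D)$ of $1/|\hat L|$.

Thus $(u,e_j)=(z,0)$ with probability at least $1/(2D)$. In that event the new $g_j$ lies in $zg_jQ\subseteq P$, as required.

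A union bound shows that after $O(D\log n)$ repetitions the group induced on every cell is a $p$-group. The group $\langle g_1,\dots,g_j\rangle$ embeds in the product of these groups, which completes the induction. ∎

### 6.3. Lifting by Matrix Multiplication

**LEMMA 6.3.1.** *For cells of size at most $d$, with $d$ as above, the lifting problem can be solved in time $\tilde O(n^{3-1/(40d)})$.*

PROOF. Divide the generators into batches of size $b$, padding with identities. Adjust every batch by Algorithm 6.2.1. Since $r\le n$, this costs $\tilde O(n^2bD^3)\le\tilde O(n^{2.1})$.

Consider an adjusted batch $g_1,\dots,g_b$. Let $\rho$ be the permutation matrix representation over $\mathbb F_p$, and put $X_i=\rho(g_i)-I$. These matrices are block diagonal, with blocks of size at most $d$. A $p$-group of matrices in characteristic $p$ is conjugate to a unitriangular group. Hence every product of $d$ of the $X_i$ is zero, and
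$$\rho(g_1^{a_1}\cdots g_b^{a_b})=\sum_{e_1+\dots+e_b<d}\ \prod_{i=1}^b\binom{a_i}{e_i}\;X_1^{e_1}\cdots X_b^{e_b}.\tag{1}$$
The number of terms is at most $(b+1)^d\le2^dn^{1/40}\le n^{1/20}$.

Form a matrix $U$ with a row for each requested $a$, a column for each $e$, and entries $\prod_i\binom{a_i}{e_i}$. Form a matrix $V$ whose row $e$ lists the at most $nd$ entries in the diagonal blocks of $X_1^{e_1}\cdots X_b^{e_b}$. Both can be built in time $O(n^2)$.

By (1), the rows of $UV$ list the permutation matrices of all the required products for this batch. Computing $UV$ takes $O(d)$ rectangular products of the kind in (F7), and so time $\tilde O(n^2)$.

Multiply the results of successive batches as ordinary permutations, at cost $O(n^2)$ per batch. The adjustment preserved images under $\phi$, so these products solve the lifting problem. There are $O(n/b)$ batches. ∎

## 7. SOLVING PERMUTATION GROUP PROBLEMS

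### 7.1. Order and Membership

**THEOREM 7.1.1.** *There is an absolute $c>0$ with the following property. Let $G\le S_n$ be given by $k$ generators and have orbits of size at most $d$, where $2\le d\le c\log n/\log\log n$. With high probability, $|G|$ and a membership test with query time $O(n^2)$ can be constructed in time*
$$O(n^{3-c/d}+kn\log n).$$

PROOF. Apply Lemma 3.1.2. Run Algorithm 5.3.1 with the orbits as cells, $s=\lceil\log n\rceil$, and $\Pi$ the partition into single points. Solve the lifting problems by Lemma 6.3.1. The tower ends at the identity, so Lemma 2.2.1 applies.

Since $\varepsilon\le1/40$, the tower costs $O(n^{3-\varepsilon/d}\log^{C_1}n)$ for an absolute $C_1$. Put $c=\varepsilon/(C_1+1)$. The hypothesis on $d$ gives $\log n\le n^{c/d}$, and the bound follows. ∎

In particular, for each fixed finite group $A$, membership in a subgroup of $A^n$ given by $O(n)$ generators can be decided in time $O(n^{3-c_A})$, for some $c_A>0$.

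**THEOREM 7.1.2.** *Fix $\alpha>0$, and let $G\le S_n$ be given by any $k$ generators. In time*
$$O\!\left(\frac{n^3(\log\log n)^4}{\log^3 n}+kn\log n\right)$$
*we can compute $|G|$ and a deterministic membership test with query time $O(n^2)$. With probability at least $1-n^{-\alpha}$, the order is correct and the test is correct on all of $S_n$.*

PROOF. Apply Lemma 3.1.2, and build the tower in three parts.

First, Theorem 4.3.1 leads to a subgroup $N$ with orbits of size at most $s=w^3$, in time $O(n^3/\log^3 n)$.

Second, put $d=\lfloor c\log n/(3\log\log n)\rfloor$. Compute a structure forest of $N$, and let $\Pi$ consist of its maximal nodes of size at most $d$. Run Algorithm 5.3.1 with the orbits of $N$ as cells, using Lemma 6.1.1 for lifting. By Lemmas 4.1.1 and 5.3.1,
$$\sum r\log p=O\!\left(\frac{n\log d}{d}\right)=O\!\left(\frac{n(\log\log n)^2}{\log n}\right).$$
This part therefore costs
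$$O\!\left(\frac{n^3(\log\log n)^4}{\log^3 n}\right)+\tilde O(n^{3-\varepsilon}).$$

Third, the kernel on $\Pi$ has orbits of size at most $d$. The construction in Theorem 7.1.1 completes the tower in time $O(n^{3-c/d})=O(n^3/\log^3 n)$.

The reducers in each part take total time $O(n^2)$. Lemma 2.2.1 finishes the proof. ∎

**REMARK 7.1.1.** The bound remains $o(n^3)$ without packing bits into words. Ordinary multiplication in Lemma 6.1.1 gives $O(n^3(\log\log n)^2/\log^2 n)$ in place of the first term.

### 7.2. Learning, Inclusion, and Equality

**COROLLARY 7.2.1.** *From $O(n)$ uniform examples of each of two groups $G,H\le S_n$, we can with high probability learn both groups exactly, compute their orders, and decide whether $H\le G$ and whether $H=G$. The time is $O(n^3(\log\log n)^4/\log^3 n)$, and each later membership query costs $O(n^2)$.*

PROOF. A subgroup of uniform mass at least $2/3$ is the whole group. By Lemma 3.1.1(3), the examples therefore generate $G$ and $H$ with high probability. Apply Theorem 7.1.2 to both lists.

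To decide whether $H\le G$, test $O(\log n)$ random subproducts of the generators of $H$ for membership in $G$. If $H\cap G$ is proper in $H$, each is rejected with probability at least $1/4$. This costs $O(n^2\log n)$. Equality consists of two inclusion tests. ∎

**COROLLARY 7.2.2.** *Let examples come from an arbitrary distribution on $G\le S_n$. From $k=O((n+\log(1/\delta))/\eta)$ examples, in the time of Theorem 7.1.2, we can construct a test which, with probability at least $1-\delta-n^{-\alpha}$, accepts only elements of $G$ and accepts a set of mass at least $1-\eta$.*

PROOF. Apply Theorem 7.1.2 to the subgroup generated by the examples, and use Lemma 3.1.1(3). ∎
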